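# Uncertainty quantification for sparse and mean-field variational approximations in exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether variational uncertainty can be trusted when the likelihood is not Gaussian and the approximation is far from the posterior. The model is a canonical exponential family with a mild growth condition, such as logistic or Poisson regression with any design. We treat mean-field classes for log-concave product priors and, for Gaussian priors, all Gaussian classes closed under shifts and tempering. Let $V$ be the variational spread, measured in symmetrised Kullback–Leibler divergence between sampling distributions. For every data set and in every dimension, the true posterior gives mass at least $1-e^{-t}$ to the Kullback–Leibler ball of radius $2V+\sqrt{2Vt}+t$ around the variational fit. With inducing variables, the same holds for the posterior of the projected prior. We deduce that the frequentist squared error is at most $5V$ plus a term controlled by prior mass alone. We apply this to Gaussian process classification and Poisson regression with polynomially decaying eigenvalues and bounded eigenfunctions. For any number $m\to\infty$ of spectral features, slowly inflated in-sample credible balls cover bounded truths that are at least as smooth as the prior. The Poisson case also requires smoothness above half the input dimension.

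## 1. Introduction

Variational Bayes replaces the posterior by the closest member of a tractable class [3]. It is most needed in large non-conjugate models, where the result is also hardest to check. Contraction rates are known in some generality [1, 23], but they do not say whether the reported uncertainty is large enough. Mean-field approximations, in particular, can underestimate posterior variances severely [3, 12].

The usual route to a positive answer is to show that the approximation is accurate. This works in fixed dimension for suitable classes [22], for Gaussian approximations when the squared dimension is small compared with the sample size [8], and for mean-field approximations with weak interactions [10].

Nieman, Szabó and van Zanten [15] found a guarantee of a different kind. In Gaussian process (GP) regression with spectral inducing variables, their credible balls cover sufficiently smooth truths even when there are too few inducing variables for an accurate approximation. A crude approximation enlarges the ball without invalidating it. Pointwise intervals [21] and adaptive rates [14] have since been studied in that model. Odgers et al. [16] found a related effect in linear regression with an isotropic Gaussian prior: averaged over the design points, the mean-field predictive variance is at least the true one. All of these results concern Gaussian likelihoods and Gaussian priors, for which the approximation has a closed form.

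We show that this protection comes from convexity and does not need conjugacy. It holds for mean-field, structured Gaussian and inducing variable approximations, provided that error is measured between the sampling distributions of the data.

**Contributions.**

- For exponential families satisfying Assumption 1 and the classes of Section 2.2, the variational spread bounds the posterior loss, with Gamma tails and explicit constants (Theorem 2). There is no condition on the design, the dimension, the curvature of the likelihood or the accuracy of the approximation.
- For a prior fixed in advance, the frequentist error is bounded by the spread and a prior mass term, under any data-generating distribution (Theorem 5).
- For GP classification we give a sufficient condition for coverage that applies to any kernel and any inducing variables not depending on the responses (Theorem 6). For polynomially decaying eigenvalues, we obtain coverage with any number $m\to\infty$ of spectral features in classification and in Poisson regression (Corollaries 7 and 8).

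Theorem 2 is related to the concentration of information for log-concave densities [4, 6], which Pereyra [18] used to build conservative credible regions from the posterior mode. Those bounds involve the ambient dimension, whereas ours involves only the variational spread. Our guarantees concern in-sample losses and allow constant or slowly growing inflation. We make no claim about single coordinates or exact nominal levels.

**Outline.** Section 2 introduces the setting. Section 3 compares the approximation with the posterior, Section 4 treats frequentist coverage, and Section 5 gives examples. The proofs are in Appendices A and B.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$. A prime on a matrix denotes its transpose. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to constants.

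## 2. Variational approximations in exponential families

### 2.1 The model

The whole data set $y$ has distribution $P_\theta$, $\theta\in\mathbb R^N$, with density $e^{-L(\theta)}$ relative to a fixed measure, where
$$L(\theta)=A(\theta)-\langle\theta,T(y)\rangle .$$
The log-partition function $A$ is convex. We do not require identifiability.

**Assumption 1.** $A$ is finite on $\mathbb R^N$, and $|\nabla A(\theta)|\le C_A(1+|\theta|+|A(\theta)|)$ for some $C_A<\infty$.

This only ensures integrability, and $C_A$ enters none of our bounds. It holds whenever $T$ is bounded, as in multinomial regression or log-linear density estimation with a bounded basis. It also holds for the regression models
$$A(\theta)=\sum_{i=1}^n b(f_i),\qquad (f_1,\dots,f_n)'=X\theta, \tag{2.1}$$
with any matrix $X$ and with $b(\eta)$ equal to $\eta^2/2$, $\log(1+e^\eta)$ or $e^\eta$.

### 2.2 The variational classes

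Write $\theta=(u,r)$, where $u\in\mathbb R^m$ holds the inducing variables. The prior is $\Pi=\Pi_u\otimes\Pi_r$, and $\Pi_r$ has mean zero. Following Titsias [20], only the law of $u$ is fitted, so $\Psi=\Psi_u\otimes\Pi_r$. The case $m=N$, in which $r$ is absent, is ordinary variational Bayes. We consider two types of class.

**(MF)** $\Pi_u$ is a product of one-dimensional log-concave densities, and $\Psi_u$ ranges over all product measures.

**(G)** $\Pi_u=\mathcal N(0,I)$, and $\Psi_u=\mathcal N(\bar u,\Sigma)$ with $\bar u\in\mathbb R^m$ free and $\Sigma\in\mathcal C$. Here $\mathcal C$ is any set of positive definite matrices that is *closed under tempering*:
$$\Sigma\in\mathcal C\ \Longrightarrow\ \big(t\Sigma^{-1}+(1-t)I\big)^{-1}\in\mathcal C\quad\text{for all }t\in[0,1].$$

Type (G) includes unrestricted, diagonal and block-diagonal covariances, diagonal plus low-rank covariances, and precision matrices with a prescribed sparsity pattern.

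The variational posterior $\Psi$ is any minimiser over the class of the negative evidence lower bound
$$E_\Psi L+D_{\rm KL}(\Psi_u\|\Pi_u). \tag{2.2}$$
We assume throughout that the minimum is finite and attained, and that the posteriors which appear are proper. The *projected prior* $\Pi_m$ is the law of $(u,0)$ under $\Pi$. For $m=N$ it equals $\Pi$.

Sparse GP approximations [7, 20] have this form. Let $K$ be the kernel matrix of the design, and put $\Phi=K_{fu}K_{uu}^{-1/2}$ and $Q=\Phi\Phi'$. After standardising the inducing variables,
$$(f(x_1),\dots,f(x_n))'=\Phi u+(K-Q)^{1/2}r,\qquad (u,r)\sim\mathcal N(0,I). \tag{2.3}$$
The projected prior is then the law of the conditional mean of $f$ given $u$.

### 2.3 Loss and spread

The *variational fit* $\hat\theta$ solves
$$\nabla A(\hat\theta)=E_\Psi\nabla A(\theta).$$
Thus $T$ has the same mean under $P_{\hat\theta}$ as under the variational predictive distribution. A solution exists because the mean value space $\nabla A(\mathbb R^N)$ is convex. Define the loss and the spread by
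$$\ell(\theta)=D_{\rm KL}(P_{\hat\theta}\|P_\theta),\qquad V=E_\Psi\big[D_{\rm KL}(P_{\hat\theta}\|P_\theta)+D_{\rm KL}(P_\theta\|P_{\hat\theta})\big].$$
Both are computed from $\Psi$ alone. Since $E_\Psi\ell\le V$, the set $\{\ell\le V/\gamma\}$ has variational probability at least $1-\gamma$. In the models (2.1),
$$V=\sum_{i=1}^n\operatorname{cov}_\Psi\big(b'(f_i),f_i\big). \tag{2.4}$$
In Gaussian regression, $V/n$ is the empirical-norm counterpart of the spread studied in [15].

## 3. Comparison with the posterior

The main result is deterministic.

**Theorem 2.** *Let Assumption 1 hold, and let the class be of type (MF) or (G).*

1. *For every data set $y$ and every $\lambda\in(0,1)$,*
$$\int e^{\lambda(\ell-E_\Psi\ell)}\,d\Pi_m(\cdot\,|\,y)\le(1-\lambda)^{-V}. \tag{3.1}$$
*In particular $\int\ell\,d\Pi_m(\cdot\,|\,y)\le2V$, and for every $t>0$,*
$$\Pi_m\big(\ell(\theta)\le 2V+\sqrt{2Vt}+t\;\big|\;y\big)\ge1-e^{-t}. \tag{3.2}$$
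2. *If the class is of type (G) and $\Pi=\mathcal N(0,I)$, then for every $m$, (3.1) also holds for the true posterior $\Pi(\cdot\,|\,y)$, with $V$ replaced by $V+|\zeta|^2/2$. Here $\zeta=E_\Psi\nabla_rL$.*

The proof is in Section A.2. For $m=N$, (3.2) turns the variational output into a credible set for the true posterior, with a guaranteed level. The two distributions may be almost mutually singular. In the GP setting (2.3), the extra term in statement 2 is $|\zeta|^2=e'(K-Q)e$, where $e_i=y_i-E_\Psi b'(f(x_i))$. Since $y$ is fixed, the theorem also applies when hyperparameters or inducing variables have been chosen from the data.

**Remark 3.** The exponent $V$ in (3.1) cannot be replaced by $cV$ for any $c<1$. Take two Bernoulli observations $y=(0,1)$ with common logit $\theta\sim\mathcal N(0,\tau^2)$, and the class (MF). Then $\Psi$ is the posterior, $\ell(\theta)=2\log\cosh(\theta/2)\le|\theta|$, and $V=1-E_\Psi\theta^2/\tau^2\le1$. As $\tau\to\infty$, the lower limit of the left side of (3.1) is at least $1/(2e(1-\lambda))$. Now let $\lambda\uparrow1$.

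**Remark 4.** Neither condition on the prior in (MF) can be dropped. In both examples below, the noise is standard normal and $y=0$.

First let $y=\theta_1+\varepsilon$, where $\theta_1,\theta_2$ are standard normal with correlation tending to one. Then $V\to0$, while the posterior variance of $\theta_1$ is $1/2$.

Next let $y=\theta_1+\theta_2+\varepsilon$, with independent uniform priors on $\{\pm a\}$ and $\{\pm(a+1)\}$, and let $a\to\infty$. Comparison with a point mass shows that the mean-field variances stay bounded. Both means therefore exceed $a/2$ in absolute value, and the mean-field equations give log odds of size at least $a^2$. Hence $V\to0$, while the posterior variance of $\theta_1+\theta_2$ tends to one.

## 4. Uncertainty quantification

### 4.1 A general bound

Now let $y$ have an arbitrary distribution $\mathrm P_0$, not necessarily in the model. Let $\Delta$ be a pseudometric, defined on the model together with $\mathrm P_0$, such that $\Delta^2\le D_{\rm KL}$. For independent observations, $\Delta^2$ may be the sum of the squared Hellinger distances. Put
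$$R=-\log\int e^{-D_{\rm KL}(\mathrm P_0\|P_\theta)}\,d\Pi_m(\theta).$$
This is an index of resolvability in the sense of [2, 24]. It is at most $2n\epsilon^2$ if $\Pi_m$ gives mass $e^{-n\epsilon^2}$ to the set $\{D_{\rm KL}(\mathrm P_0\|P_\theta)\le n\epsilon^2\}$.

**Theorem 5.** *In the setting of Theorem 2, suppose that $\Pi_m$ does not depend on $y$. Then*
$$E_0\big(\Delta^2(P_{\hat\theta},\mathrm P_0)-5V\big)_+\le6R. \tag{4.1}$$
*Consequently, for all $M>5$ and $v>0$,*
$$\mathrm P_0\big(\Delta^2(P_{\hat\theta},\mathrm P_0)\le MV\big)\ge1-\frac{6R}{(M-5)v}-\mathrm P_0(V<v). \tag{4.2}$$

The proof is in Section A.3. Coverage therefore holds, after inflation, whenever $R/V$ is bounded in probability. This ratio plays the role of the ratio of mean squared error to spread in [15]. No tests or entropy bounds are needed. Moreover, $R$ does not depend on the restrictions placed on $\Psi_u$, so any error that they cause is accounted for by $V$.

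### 4.2 Gaussian process classification

Let $b(\eta)=\log(1+e^\eta)$ and $p_f=b'\circ f$. Given the design, let the $y_i$ be independent Bernoulli variables with means $p_{f_0}(x_i)$. We use a centred GP prior and inducing variables that may depend on the design but not on $y$. The class is (G) with unrestricted $\Sigma$, which is the method of [7].

Fix $\gamma\in(0,1)$ and put $\hat p=E_\Psi p_f$. The credible ball is
$$\{p:\|p-\hat p\|_n\le\rho_n\},$$
where $\rho_n$ is the $(1-\gamma)$-quantile of $\|p_f-\hat p\|_n$ under $\Psi$.

Let $\mathbb H$ be the reproducing kernel Hilbert space of the prior, and let $\mathbb H_m$ be the span of the functions $x\mapsto\operatorname{cov}_\Pi(f(x),u_j)$. Define
$$s_i^2=\big[K-Q+4Q(4I+Q)^{-1}\big]_{ii},\qquad S_n=\sum_{i=1}^ns_i^2,\qquad G_n=\log\det(I+Q/4),$$
$$B_n=\min_{h\in\mathbb H_m}\big\{n\|f_0-h\|_n^2+4\|h\|_{\mathbb H}^2\big\}.$$
None of these depends on $y$. The number $s_i^2$ is the variational variance at $x_i$ in Gaussian regression with noise variance 4.

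**Theorem 6.** *Let $f_0$ be bounded and $S_n>0$. Suppose that $\max_is_i^2=o_P(1)$ and $B_n+G_n=O_P(S_n)$. Then there is a constant $C$, depending only on $\gamma$ and $\|f_0\|_\infty$, such that*
$$\mathrm P_0\big(C^{-1}S_n\le n\rho_n^2\le CS_n\big)\to1 .$$
*Moreover, $\mathrm P_0(\|p_{f_0}-\hat p\|_n\le M_n\rho_n)\to1$ for every $M_n\to\infty$.*

The proof is in Section A.4. As in the work of Rousseau and Szabó [19] on true posteriors, it pairs an upper bound on the loss with a lower bound on the radius.

## 5. Examples

We take the polynomial setting of [15]. The $x_i$ are i.i.d. from a distribution $\mu$ on a subset of $\mathbb R^d$, and
$$k(x,x')=\sum_{j\ge1}\lambda_j\varphi_j(x)\varphi_j(x'),\qquad \lambda_j\asymp j^{-1-2\alpha/d},\quad\alpha>0 .$$
The $\lambda_j$ decrease, and the $\varphi_j$ form an orthonormal basis of $L^2(\mu)$ with $\sup_j\|\varphi_j\|_\infty<\infty$. Let $\mathcal S^\beta$ be the set of $f$ with $\sum_jj^{2\beta/d}\langle f,\varphi_j\rangle^2<\infty$. The spectral features are $u_j=\lambda_j^{-1/2}\langle f,\varphi_j\rangle$, $j\le m$.

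### 5.1 Any number of inducing variables

**Corollary 7.** *Consider GP classification as in Section 4.2, with the prior above. We have $\mathrm P_0(\|p_{f_0}-\hat p\|_n\le M_n\rho_n)\to1$ for every $M_n\to\infty$ in each of the following cases.*

1. *The inducing variables are $m\to\infty$ spectral features, and $f_0\in\mathcal S^\beta$ is bounded, with $\beta\ge\alpha$. In this case, with probability tending to one,*
$$\rho_n\asymp m^{-\alpha/d}+n^{-\alpha/(d+2\alpha)}.$$
2. *The inducing variables are arbitrary subject to $\max_i(K-Q)_{ii}=o_P(1)$, and $f_0\in\mathbb H$.*

The proof is in Section B.1. The first statement reproduces in classification the behaviour that [15] found in regression. Coverage does not depend on how fast $m$ grows, and the radius has order $n^{-\alpha/(d+2\alpha)}$ exactly when $m\gtrsim n^{d/(d+2\alpha)}$. We work in the empirical norm rather than in $L^2(\mu)$, and we do not need their condition $m^2\log n=o(n)$. The second statement includes inducing points.

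### 5.2 Any variational class

For balls whose radius is set by $V$, the structure imposed on $\Psi_u$ does not matter either.

**Corollary 8.** *Consider logistic or Poisson regression with the prior above and $m\to\infty$ spectral features. Let $f_0\in\mathcal S^\beta$ be bounded, with $\beta\ge\alpha$, and in the Poisson case let also $\beta>d/2$. Let $\Delta^2$ be the sum of the squared Hellinger distances at the design points. Then, for every sequence of classes of type (MF) or (G) and every $M_n\to\infty$,*
$$\mathrm P_0\big(\Delta^2(P_{\hat\theta},\mathrm P_0)\le M_nV\big)\to1 .$$

The proof is in Section B.2. We claim no upper bound on $V$ here, since a very restrictive class can give a large ball.

## Appendix A. Proofs of the general theorems

We use the following standard facts about log-concave densities. They are bounded by $Ce^{-c|x|}$, and their marginals and convolutions are log-concave. In one dimension, they are bounded by the reciprocal of their standard deviation [11, Lemma 5.5].

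### A.1 A transport inequality

The next lemma combines Knothe's map [9] with the tangent inequality of displacement convexity [5, 13]. Its bound does not depend on the convex function $F$.

**Lemma 9.** *Let $I=I_1\times\dots\times I_m$ be a product of open intervals, and let $W(x)=\sum_jW_j(x_j)$ with $W_j:I_j\to\mathbb R$ convex. Let $q=\otimes_jq_j$, where $q_j$ is a positive log-concave density on $I_j$ and $E_q|W_j|<\infty$. Suppose that there are bounded functions $a_j\ge0$ such that $a_jq_j$ is locally Lipschitz and*
$$(a_jq_j)'=-W_j'q_j\quad\text{a.e.} \tag{A.1}$$
*Let $F:\mathbb R^m\to\mathbb R$ be convex with $E_q|F|<\infty$, and let $P\propto e^{-F-W}$ be a probability density on $I$. Then*
$$E_PF-E_qF\le\omega:=\sum_jE_q\big(1-\sqrt{a_j}\big)^2 .$$
*If $W(x)-|x|^2/2$ is convex, one may subtract $|E_Px-E_qx|^2/2$ from the right side.*

*Proof.* Put $U=F+W$. The density $P$ is log-concave, so it has finite entropy and a finite first moment. Since $F$ and the $W_j$ have affine minorants, each of them is $P$-integrable.

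Let $x\sim P$. The conditional density $P_j(\cdot\,|\,x_{<j})$ of $x_j$ is positive and continuous on $I_j$. Define $z_j$ by applying to $x_j$ the increasing map that carries this density to $q_j$. Given $x_{<j}$, the variable $z_j$ has density $q_j$, so $z\sim q$. The map $x_j\mapsto z_j$ is a $C^1$ bijection of $I_j$, with derivative
$$\kappa_j=P_j(x_j\,|\,x_{<j})/q_j(z_j)>0 .$$

*First inequality.* For $t\in(0,1)$, the map $x\mapsto x^t=(1-t)x+tz$ is a triangular bijection of $I$. Substituting one coordinate at a time, starting with the last, gives
$$E\Big[e^{U(x)-U(x^t)}\prod_j(1-t+t\kappa_j)\Big]=1 .$$
By convexity, $U(x)-U(x^t)\ge t(U(x)-U(z))$. Jensen's inequality therefore yields
$$E_qU-E_PU\ge\sum_jE\,t^{-1}\log\big(1+t(\kappa_j-1)\big).$$
The integrands are bounded below and increase to $\kappa_j-1$ as $t\downarrow0$. Hence
$$E_qU-E_PU\ge\sum_jE(\kappa_j-1). \tag{A.2}$$

*Second inequality.* Fix $j$ and $x_{<j}$, and write $x_j=\chi(z_j)$, so that $\chi'=1/\kappa_j$. For $[c,c']\subset I_j$, convexity and (A.1) give
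$$\int_c^{c'}\big(W_j(\chi)-W_j\big)q_j\ \ge\ \int_c^{c'}W_j'\,(\chi-\mathrm{id})\,q_j\ =\ \int_c^{c'}a_j(\chi'-1)q_j-\big[a_jq_j(\chi-\mathrm{id})\big]_c^{c'} .$$
At a finite endpoint of $I_j$ the boundary term tends to zero, because $\chi-\mathrm{id}\to0$ and $a_jq_j$ is bounded. At an infinite endpoint it tends to zero along a sequence, because $q_j|\chi-\mathrm{id}|$ is integrable. Passing to the limit, with monotone convergence for $a_j\chi'q_j$, and integrating over $x_{<j}$, we obtain
$$E_PW-E_qW\ge\sum_jE\,a_j(z_j)\big(\kappa_j^{-1}-1\big). \tag{A.3}$$

Now add (A.2) and (A.3), and use
$$\kappa+a/\kappa-1-a\ge-(1-\sqrt a)^2 .$$
This proves the first claim. Under strong convexity, the right side of (A.3) gains $E|x-z|^2/2\ge|Ex-Ez|^2/2$. ∎

### A.2 Proof of Theorem 2

We may assume that $V<\infty$.

*Preliminaries.* Let
$$\bar A(\theta)=1+|\theta|+A(\theta)-A(0)-\langle\nabla A(0),\theta\rangle .$$
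By Assumption 1, $|A|+|\nabla A|\lesssim\bar A$. Thus $\log\bar A$ is Lipschitz, and $\bar A(\theta+h)\le e^{C|h|}\bar A(\theta)$. Finiteness of $D_{\rm KL}(\Psi_u\|\Pi_u)$ gives $E_\Psi|u|<\infty$, because $\Pi_u$ has an exponential moment. Finiteness of (2.2) then gives $E_\Psi\bar A<\infty$. These bounds justify the differentiations under the integral sign below.

The loss $\ell(\theta)=A(\theta)-A(\hat\theta)-\langle\nabla A(\hat\theta),\theta-\hat\theta\rangle$ is convex, and
$$E_\Psi\nabla\ell=0,\qquad L(\theta)=\ell(\theta)+\langle E_\Psi\nabla L,\theta\rangle+\text{const}. \tag{A.4}$$
Let $\pi_j$ be the prior density of $u_j$, and let $I_j$ be the interior of its support. Put
$$W_j(x)=-\log\pi_j(x)+x\,E_\Psi\partial_jL .$$
Under $\Pi_m(\cdot\,|\,y)$, the density of $u$ is proportional to $e^{-\ell(u,0)-W(u)}$.

Let $\bar u=E_\Psi u$ and $v_j=E_\Psi[\partial_j\ell(\theta)(u_j-\bar u_j)]$. By (A.4), $V=E_\Psi\langle\nabla\ell,\theta-E_\Psi\theta\rangle$. Since $r$ is centred and independent of $u$,
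$$V-\sum_{j\le m}v_j=E_\Psi\langle\nabla_r\ell(u,r)-\nabla_r\ell(u,0),r\rangle\ge0,\qquad E_\Psi\ell(u,0)\le E_\Psi\ell . \tag{A.5}$$
We now show, for both types of class, that $W$ is bounded below and that Lemma 9 applies to $q=\Psi_u$ with $\omega\le\sum_jv_j$.

*Type (MF).* Let $\ell_j(x)=E_\Psi[\ell\,|\,u_j=x]$. This function is finite, convex and $C^1$, and $E_q\ell_j'=0$. Optimality in the $j$th factor gives $q_j\propto e^{-W_j-\ell_j}$, so $q_j$ is log-concave and positive on $I_j$. Moreover,
$$E_\Psi[\bar A\,|\,u_j=x]\lesssim1+|x|+\ell_j(x)\lesssim1+|x|+|\log q_j(x)| .$$
It follows that the expectations defining $v_j$ and $E_qW_j$ converge absolutely. Define
$$\tau_j(x)=\frac1{q_j(x)}\int_{I_j\cap(x,\infty)}\ell_j'q_j,\qquad a_j=1-\tau_j .$$
Because $\ell_j'$ is nondecreasing with mean zero, $\tau_j\ge0$. Tonelli's theorem, applied on each side of a zero of $\ell_j'$, gives $E_q\tau_j=v_j$. Also
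$$(a_jq_j)'=q_j'+\ell_j'q_j=-W_j'q_j,$$
which is (A.1).

Since $W_j'$ is nondecreasing, $a_jq_j$ first increases and then decreases. Its limits at the endpoints of $I_j$ are those of $q_j$, which are nonnegative. Hence $0\le a_j\le1$. Therefore $(1-\sqrt{a_j})^2\le1-a_j=\tau_j$, and $\omega\le\sum_jv_j$.

If $I_j$ is unbounded above, then $W_j'\ge0$ somewhere. Otherwise the nonnegative function $a_jq_j$ would increase strictly to the limit zero. The same argument applies at the lower end, so $W_j$ is bounded below.

*Type (G).* Optimality of the mean gives $E_\Psi\nabla_uL=-\bar u$. Thus $W(u)=|u-\bar u|^2/2$ up to a constant. Rotate $u$ so that $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. This preserves the prior, the tempering path and $\sum_jv_j$. Then (A.1) holds with $a_j=\sigma_j$. In these coordinates $v_j\ge0$, because $u_j$ is independent of the other coordinates and $\partial_j\ell$ is nondecreasing in $u_j$.

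The derivative of (2.2) with respect to $\sigma_j$ is $(v_j+\sigma_j-1)/(2\sigma_j)$. Along the tempering path, $\sigma_j$ has derivative $-\sigma_j(1-\sigma_j)$ at $t=1$. The objective is minimal at $t=1$, so its derivative there is at most zero. This reads
$$\sum_j(1-\sigma_j)^2\le\sum_j(1-\sigma_j)v_j\le\sum_jv_j .$$
Since $(1-\sqrt\sigma)^2\le(1-\sigma)^2$, we again have $\omega\le\sum_jv_j$.

*Statement 1.* For $s>0$, let $P_s$ have density $Z_s^{-1}e^{-s\ell(u,0)-W(u)}$. For $s\le1$, $Z_s$ is finite because $W$ is bounded below and positive powers of a log-concave density are integrable. Lemma 9 with $F=s\ell(\cdot,0)$, together with (A.5), gives
$$E_{P_s}\ell\le E_\Psi\ell+V/s,\qquad 0<s\le1 .$$
The case $s=1$ is the bound on the mean. Furthermore,
$$\log E_{P_1}e^{\lambda\ell}=\log\frac{Z_{1-\lambda}}{Z_1}=\int_{1-\lambda}^1E_{P_s}\ell\,ds\le\lambda E_\Psi\ell-V\log(1-\lambda),$$
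which is (3.1). Chernoff's bound, with $-\log(1-\lambda)\le\lambda+\lambda^2/(2(1-\lambda))$, gives (3.2).

*Statement 2.* Work with all $N$ coordinates. Take $W(\theta)=|\theta-E_\Psi\theta|^2/2$, and $a_j=1$ for the coordinates of $r$, so that $\omega$ is unchanged. Let $P_s\propto e^{-s\ell-\langle\zeta,r\rangle-W}$. By (A.4), $P_1$ is the true posterior. The strongly convex form of Lemma 9 gives
$$s\big(E_{P_s}\ell-E_\Psi\ell\big)\le V-\langle\zeta,E_{P_s}r\rangle-\tfrac12|E_{P_s}r|^2\le V+\tfrac12|\zeta|^2 .$$
Integrating in $s$ as before completes the proof. ∎

We record one consequence for later use. If $\Pi_u=\mathcal N(0,I)$ and $\Sigma=\operatorname{cov}_\Psi(u)$, then for both types of class
$$V\ge\|I-\Sigma^{1/2}\|_F^2 . \tag{A.6}$$
For (G), the right side is $\omega$. For (MF), integration by parts gives $v_j=1-\Sigma_{jj}\in[0,1]$, so $v_j\ge(1-\Sigma_{jj}^{1/2})^2$.

### A.3 Proof of Theorem 5

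Assume $R<\infty$, and let $d\nu\propto e^{-D_{\rm KL}(\mathrm P_0\|P_\theta)}d\Pi_m$. Then
$$D_{\rm KL}(\nu\|\Pi_m)+E_\nu D_{\rm KL}(\mathrm P_0\|P_\theta)=R .$$
The left side is the divergence of $\nu\otimes\mathrm P_0$ from the joint law $\Pi_m(d\theta)P_\theta(dy)$. Put $Y=D_{\rm KL}(\nu\|\Pi_m(\cdot\,|\,y))$. The chain rule in the other order shows that $E_0Y\le R$.

The Donsker–Varadhan inequality and (3.1) with $\lambda=1/2$ give
$$E_\nu\ell\le(1+2\log2)V+2Y .$$
By the triangle inequality and $\Delta^2\le D_{\rm KL}$,
$$\Delta^2(P_{\hat\theta},\mathrm P_0)\le2E_\nu\ell+2E_\nu D_{\rm KL}(\mathrm P_0\|P_\theta)\le5V+4Y+2R .$$
This proves (4.1), and Markov's inequality gives (4.2). ∎

One more use of the triangle inequality shows that
$$D:=E_\Psi\Delta^2(P_\theta,\mathrm P_0)\quad\text{satisfies}\quad E_0(D-12V)_+\le12R . \tag{A.7}$$
With a random design, these results are applied conditionally on the design.

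### A.4 Proof of Theorem 6

Write $f_i=f(x_i)$, $w_i=E_\Psi b''(f_i)\le1/4$ and $H=\Phi'\operatorname{diag}(w)\Phi$. Differentiating (2.2) in $\Sigma$ gives the usual equation $\Sigma^{-1}=I+H$ [17]. Since $H\preceq\Phi'\Phi/4$, formula (2.4) and Gaussian integration by parts yield
$$\operatorname{var}_\Psi f_i\ge s_i^2,\qquad V=\operatorname{tr}H(I+H)^{-1}+\sum_iw_i(K-Q)_{ii}\le S_n/4 . \tag{A.8}$$

*The loss.* By Pinsker's inequality we may take $\Delta^2(P_f,P_g)=2n\|p_f-p_g\|_n^2$. Since $D_{\rm KL}(\mathrm P_0\|P_f)\le n\|f-f_0\|_n^2/8$, a Gaussian integral gives
$$R\le G_n/2+B_n/8 .$$
By (A.7), (A.8) and Jensen's inequality,
$$2n\|\hat p-p_{f_0}\|_n^2\le D=O_P(S_n). \tag{A.9}$$

*Upper bound on the radius.* The mean $\hat p$ minimises the expected squared distance under $\Psi$. Markov's inequality therefore gives $2n\rho_n^2\le E_\Psi\ell/\gamma\le S_n/(4\gamma)$.

*Lower bound on the radius.* Put $c_0=\|f_0\|_\infty+1$, $c_1=b''(c_0)$ and $\epsilon=(1-\gamma)/8$. Let $\mathcal G$ be the set of indices with $\Psi(|f_i|>c_0)\le\epsilon$. Each index outside $\mathcal G$ contributes at least $2c_1^2\epsilon$ to $D$. Hence
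$$\sum_{i\notin\mathcal G}s_i^2\lesssim D\max_is_i^2=o_P(S_n).$$

Let $i\in\mathcal G$ with $s_i>0$, and consider the event
$$\Omega_i=\{|b'(f_i)-\hat p(x_i)|\le c_1\epsilon s_i\}.$$
Within $[-c_0,c_0]$, this event confines $f_i$ to an interval of length at most $2\epsilon s_i$. The variable $f_i$ is Gaussian with variance at least $s_i^2$, so $\Psi(\Omega_i)\le2\epsilon$. By Markov's inequality, with $\Psi$-probability at least $1-4\epsilon$,
$$\sum_{i\in\mathcal G}s_i^21_{\Omega_i}\le\frac12\sum_{i\in\mathcal G}s_i^2,\qquad\text{and hence}\qquad n\|p_f-\hat p\|_n^2\ge\frac{c_1^2\epsilon^2}2\sum_{i\in\mathcal G}s_i^2 .$$
Since $4\epsilon<1-\gamma$, the same lower bound holds for $n\rho_n^2$. Thus $n\rho_n^2\ge c_1^2\epsilon^2S_n/4$ with probability tending to one. Coverage now follows from (A.9). ∎

## Appendix B. Proofs of the corollaries

Put $J=\lceil n^{d/(d+2\alpha)}\rceil$, $N_n=J+nm^{-2\alpha/d}$ and $\psi(x)=x/(1+x)$. The eigenvalue condition gives $n\lambda_J\asymp1$ and $\sum_j\log(1+n\lambda_j)\lesssim J$. We use three further facts.

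**(a)** Let $f_0\in\mathcal S^\beta$ with $\beta\ge\alpha$, and put $h_0=\sum_{j\le m\wedge J}\langle f_0,\varphi_j\rangle\varphi_j$. Then
$$\|h_0\|_{\mathbb H}^2\lesssim J,\qquad nE\|f_0-h_0\|_n^2\lesssim n(m\wedge J)^{-2\alpha/d}\lesssim N_n .$$

In (b) and (c), $\mathcal G\subset\{1,\dots,n\}$ is any random set with $n-|\mathcal G|=o_P(n)$.

**(b)** For spectral features, the variables $(K-Q)_{ii}=\sum_{j>m}\lambda_j\varphi_j(x_i)^2$ are i.i.d. and bounded by a constant times their mean. By Chebyshev's inequality, $\sum_{i\in\mathcal G}(K-Q)_{ii}\asymp nm^{-2\alpha/d}$ with probability tending to one.

**(c)** Let $\Gamma_{\mathcal G}$ be the $J\times J$ matrix with entries $n^{-1}\sum_{i\in\mathcal G}\varphi_j(x_i)\varphi_l(x_i)$, and let $\Gamma$ be the same matrix for the full sample. We have
$$E\|\Gamma-I\|_F^2\lesssim J^2/n=o(J),\qquad \operatorname{tr}(\Gamma-\Gamma_{\mathcal G})=o_P(J).$$
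So $\Gamma_{\mathcal G}-I$ has trace norm $o_P(J)$. With probability tending to one, the matrix $\big(\sum_{j\le J}\lambda_j\varphi_j(x_i)\varphi_j(x_l)\big)_{i,l\in\mathcal G}$ therefore has at least $J/2$ eigenvalues above $n\lambda_J/2$.

### B.1 Proof of Corollary 7

We verify the conditions of Theorem 6. Since $Q\preceq K$, Hadamard's inequality gives
$$G_n\le\sum_j\log\big(1+n\lambda_j\|\varphi_j\|_n^2/4\big)\lesssim J .$$
The function $x-4\psi(x/4)$ is increasing. Together with (c), this shows that with probability tending to one
$$S_n=\operatorname{tr}(K-Q)+4\operatorname{tr}\psi(Q/4)\ge4\operatorname{tr}\psi(K/4)\gtrsim J .$$

In case 1, fact (b) and $\operatorname{tr}\psi(Q/4)\le G_n$ give $S_n\asymp N_n$, and fact (a) gives $B_n=O_P(S_n)$. In case 2, let $h$ be the orthogonal projection of $f_0$ onto $\mathbb H_m$. The reproducing property gives $(f_0-h)(x_i)^2\le\|f_0\|_{\mathbb H}^2(K-Q)_{ii}$, so $B_n\le\|f_0\|_{\mathbb H}^2(S_n+4)$.

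It remains to bound $\max_is_i^2$. In both cases $\max_i(K-Q)_{ii}=o_P(1)$. By operator monotonicity, the other part of $s_i^2$ is at most $4\psi(K/4)_{ii}$. This is the posterior variance of $f(x_i)$ given Gaussian observations $z_l=f(x_l)+2\varepsilon_l$, so it is at most the Bayes risk of any estimator. Take
$$\tilde f=\sum_{j\le j_0}\tilde f_j\varphi_j,\qquad\tilde f_j=n^{-1}\sum_lz_l\varphi_j(x_l).$$
Given the design, its Bayes risk at every point is at most a constant times
$$j_0\sum_{j\le j_0}E\big[(\tilde f_j-\langle f,\varphi_j\rangle)^2\,\big|\,x_1,\dots,x_n\big]+\sum_{j>j_0}\lambda_j .$$
The expectation of this bound is $O(j_0^2/n+j_0^{-2\alpha/d})$, which tends to zero for $j_0=\lceil n^{1/3}\rceil$. ∎

### B.2 Proof of Corollary 8

By (4.2), it suffices to show that $R=O_P(N_n)$ and that $V\gtrsim N_n$ with probability tending to one.

*The prior mass term.* Under $\nu$, let the $u_j$ be independent normal variables with means $\lambda_j^{-1/2}\langle h_0,\varphi_j\rangle$ and variances $(1+n\lambda_j)^{-1}$, and let $r=0$. Then
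$$D_{\rm KL}(\nu\|\Pi_m)\lesssim J,\qquad \operatorname{var}_\nu f(x)\lesssim J/n\quad\text{uniformly in }x.$$
We also have $E_\nu D_{\rm KL}(\mathrm P_0\|P_f)\lesssim n\|f_0-h_0\|_n^2+J$. In the logistic case this follows from $b''\le1/4$. In the Poisson case it follows from the Gaussian moment generating function, because $\beta>d/2$ makes $h_0$ uniformly bounded. By the Donsker–Varadhan inequality and (a),
$$R\le D_{\rm KL}(\nu\|\Pi_m)+E_\nu D_{\rm KL}(\mathrm P_0\|P_f)=O_P(N_n).$$

*The spread.* We only need to consider the event $\{V\le N_n\}$. On it, (A.7) gives $D=O_P(N_n)=o_P(n)$, since $m\to\infty$. Let $c_0=\|f_0\|_\infty+1$, and let $\mathcal G$ be the set of indices with $\Psi(|f_i|>c_0)\le1/4$. Each other index contributes at least a fixed positive amount to $D$, so $n-|\mathcal G|=o_P(n)$.

Let $i\in\mathcal G$, and let $\tilde f_i$ be an independent copy of $f_i$ under $\Psi$. The law of $f_i$ is log-concave. If its standard deviation $\sigma$ is positive, its density is at most $1/\sigma$. So with probability at least $1/4$, both copies lie in $[-c_0,c_0]$ and differ by at least $\sigma/8$. Hence
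$$\operatorname{cov}_\Psi(b'(f_i),f_i)=\tfrac12E\big(b'(f_i)-b'(\tilde f_i)\big)(f_i-\tilde f_i)\gtrsim\operatorname{var}_\Psi f_i .$$
All terms in (2.4) are nonnegative. Let $\Phi_{\mathcal G}$ consist of the rows of $\Phi$ indexed by $\mathcal G$. Combining the last display with (A.6) gives
$$V\gtrsim\sum_{i\in\mathcal G}(K-Q)_{ii}+\|\Phi_{\mathcal G}\Sigma^{1/2}\|_F^2+\|I-\Sigma^{1/2}\|_F^2 .$$
The minimum of $\|\Phi_{\mathcal G}M\|_F^2+\|I-M\|_F^2$ over all matrices $M$ is $\operatorname{tr}\psi(\Phi_{\mathcal G}\Phi_{\mathcal G}')$. Therefore
$$V\gtrsim\sum_{i\in\mathcal G}(K-Q)_{ii}+\operatorname{tr}\psi(\Phi_{\mathcal G}\Phi_{\mathcal G}').$$
By (b), the first term has order $nm^{-2\alpha/d}$, which has order $N_n$ if $m\le J$. If $m>J$, the second term is at least a constant times $J$ by (c). In both cases $V\gtrsim N_n$ with probability tending to one. ∎
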